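# A short proof of finite time stabilization by logic-based switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zheng, Wang, Chen and Xie on strict feedback systems with unknown control directions and unstructured uncertainties. The plant, the controller and the switching rule are theirs. For a plant of order $n$, the design exponent must satisfy $1-1/n<\alpha<1$, so that the feedback is defined at the origin. We show that every solution then switches finitely often and is bounded. If the supervisor weights also satisfy the dominance condition of the original design, with equality now allowed, the state reaches zero in finite time. The proof rests on one estimate and one induction. Beyond calculus, it uses only the existence and continuation theorem for ordinary differential equations.

## I. Introduction

### A. Background and motivations

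A finite time stabilizer brings the state exactly to the origin after a finite transient [2]. For triangular systems, continuous stabilizers of this kind can be built by adding a power integrator [3], [4]. Barrier Lyapunov functions keep the errors of a recursive design within given bounds [5], and the two techniques are combined in [6].

When the signs of the control gains are unknown, a supervisor can search for them by switching. Under parametric uncertainties, this gives finite time stabilization [7], [8] and asymptotic tracking [9]. Zheng, Wang, Chen and Xie [1] obtained finite time stabilization without any parametrization of the nonlinearities. Their controller has switching barriers and one supervisory function for each channel. The later work [10] treats finite time tracking with a different controller, based on integral sliding modes.

The proof of [1, Theorem 1] is the only one we know for that result. It uses four lemmas, three propositions and three claims. This raises a question:

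*Can the same theorem, for the same controller, be proved briefly and from first principles?*

There are two obstacles.

1) The derivative of each Lyapunov function contains several terms, with different powers of the errors and different singularities at the barrier. In [1] they are collected into unknown functions of the state. For every channel after the first, the required estimate is quoted from an earlier paper.

2) The closed loop is hybrid, so escape to a barrier and accumulation of switchings must both be excluded. In [1] this takes one pass through the channels on each switching interval, an induction over the intervals, and a second pass through the channels to count switchings.

### B. Contributions

Two observations remove these obstacles.

- **One estimate.** Let $s_i$ be the $i$th error and $\chi_i$ its barrier, and put $y_i=|s_i|/(\chi_i^2-s_i^2)^2$. In the Lyapunov derivative, the feedback contributes a multiple of $y_i^{1+\alpha}$. Every other term is $O(y_ir_i^\alpha)$, where $r_i$ is the largest error involved. This two-sided estimate treats all channels alike and is proved in full (Proposition 1).
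- **One induction.** We work on the maximal time interval of the hybrid solution, without first knowing that it is infinite. A single pass through the channels gives finitely many switchings, global existence and boundedness together. The separate existence argument [1, Claim 1a and Appendix B] is no longer needed.

The proof also shows that boundedness requires no relation among the positive supervisor weights. The design conditions are discussed in Remark 1.

Several ideas are inherited. Treating the channels in order, stopping a switching signal at a large gain of the right sign, bounding a Lyapunov function through its auxiliary variable, and summing the auxiliary variables all come from [1]. The count of powers in Proposition 1 is that of [3], [4]. Proving compactness on a maximal interval is customary in funnel control [11].

### C. Organizations

Section II states the problem and two lemmas. Section III recalls the design and proves the theorem. Section IV shows that the condition on the weights cannot simply be omitted, and Section V concludes. The Appendix proves the calculus lemma.

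*Notations.* For $p>0$, write $[z]^p=\operatorname{sign}(z)|z|^p$. We write $A\lesssim B$ for $A\le CB$, and $A=O(B)$ for $|A|\le CB$, where $C$ is a constant whose dependence is specified in context. The hats on the adaptive parameters of [1] are omitted.

## II. Preliminaries and problem formulation

### A. Problem formulation

The plant is
$$
\dot x_i=h_i(\bar x_i)x_{i+1}+f_i(\bar x_i),\qquad i=1,\dots,n, \tag{1}
$$
where $\bar x_i=(x_1,\dots,x_i)$, the state is $x=\bar x_n$, and $x_{n+1}=u$ is the input. The unknown functions $f_i,h_i:\mathbb R^i\to\mathbb R$ are continuously differentiable, $f_i(0)=0$, and $h_i$ never vanishes. Thus each $h_i$ has a constant but unknown sign.

**Problem 1.** For every initial state, keep all closed-loop signals bounded and bring $x$ to zero in finite time.

### B. Technical lemmas

For $0<q\le1$ and real $a,b$,
$$
|[a]^q-[b]^q|\le 2|a-b|^q. \tag{2}
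$$
For equal signs this follows from the subadditivity of $t^q$. For opposite signs it follows from $|a|,|b|\le|a-b|$.

**Lemma 1.** Fix $0<q\le1$ and $\chi>0$. For $(z,w)\in\mathbb R^2$, put $s=[z]^{1/q}-w$ and $D=\chi^2-s^2$. On the set $D>0$, define
$$
V(z,w)=\int_{[w]^q}^{z}g([\tau]^{1/q}-w)\,d\tau,\qquad g(v)=\frac{[v]^{2-q}}{\chi^2-v^2}. \tag{3}
$$
Then $V$ is continuously differentiable, and
$$
\partial_zV=g(s),\qquad |\partial_wV|\le 4\chi^2|s|/D^2, \tag{4}
$$
$$
q(\chi+|w|)^{q-1}\int_0^{|s|}g(v)\,dv\le V\le 2s^2/D. \tag{5}
$$
In particular, $V\ge0$, with equality only if $s=0$. If $V$ and $w$ are bounded, then $D$ is bounded away from zero.

*Proof.* See the Appendix. ∎

**Lemma 2** ([12, Ch. II]). Let $F$ be a continuous vector field on an open set $G\subset\mathbb R^d$. From each point of $G$, the equation $\dot\xi=F(\xi)$ has a forward solution that cannot be continued. Any such solution that stays in a compact subset of $G$ exists for all future time.

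## III. Finite time stabilization

Sections III-A and III-B recall the design of [1] and prove the estimate. Section III-C proves the theorem.

### A. Controller design

Choose
$$
1-\tfrac1n<\alpha<1, \tag{6}
$$
and put $\gamma=(1+\alpha)/2$ and $q_i=1-(i-1)(1-\alpha)$. Then
$$
1=q_1>\dots>q_{n+1}>0,\qquad 1-q_i+q_{i+1}=\alpha .
$$
Starting from $x_1^*=0$, define for $i=1,\dots,n$
$$
w_i=[x_i^*]^{1/q_i},\qquad s_i=[x_i]^{1/q_i}-w_i,\qquad D_i=\chi_i^2-s_i^2, \tag{7}
$$
$$
x_{i+1}^*=-\Theta_i\big(K_i+U_iD_i^{-1-2\alpha}\big)[s_i]^{q_{i+1}}. \tag{8}
$$
The input is $u=x_{n+1}^*$, and we set $s_{n+1}=0$. Here $K_i,U_i>0$ are constants. The barriers $\chi_i>0$ and the gains
$$
\Theta_i=(-1)^{\sigma_i}\theta_i(\sigma_i),\qquad \sigma_i\in\mathbb N,
$$
are tuned by the switching rule. Each sequence $\theta_i$ is positive and increases to infinity.

The Lyapunov function of channel $i$ is $V_i=V(x_i,w_i)$, given by (3) with $q=q_i$ and $\chi=\chi_i$. For $i=1$ it equals $\frac12\ln(\chi_1^2/D_1)$, as in [1].

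For the rest of this subsection, freeze all gains and barriers. For $j<n$ we have $w_{j+1}=\phi_j(s_j)$, where
$$
\phi_j(s)=-[\Theta_j]^{1/q_{j+1}}\big(K_j+U_j(\chi_j^2-s^2)^{-1-2\alpha}\big)^{1/q_{j+1}}\,s \tag{9}
$$
is smooth on $(-\chi_j,\chi_j)$ and vanishes at $0$. Hence, on the open set $\Omega=\{x:D_1>0,\dots,D_n>0\}$, the functions $w_i,s_i,V_i$ are continuously differentiable and $u$ is continuous. Since $x_j=[s_j+w_j]^{q_j}$, the map $x\mapsto(s_1,\dots,s_n)$ is a homeomorphism from $\Omega$ onto $\prod_j(-\chi_j,\chi_j)$. It sends $0$ to $0$.

Put
$$
y_i=\frac{|s_i|}{D_i^2},\qquad r_i=\max_{j\le i+1}|s_j|,\qquad k_i=\Theta_ih_i\big(U_i+K_iD_i^{1+2\alpha}\big). \tag{10}
$$

**Proposition 1.** Fix $i$, a number $\delta>0$, and the values of $\Theta_1,\dots,\Theta_{i-1}$ and $\chi_1,\dots,\chi_i$. On the part of $\Omega$ where $D_j\ge\delta$ for all $j<i$, the quantities $\bar x_i$ and $w_i$ are bounded, and
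$$
\dot V_i=-k_iy_i^{1+\alpha}+O(y_ir_i^\alpha),\qquad V_i^\gamma+|s_i|^{1+\alpha}\lesssim y_ir_i^\alpha. \tag{11}
$$
The bounds and constants do not depend on the remaining gains and barriers. In particular, they do not depend on $\Theta_i$.

*Proof.* Let $\rho=\max_{j\le i}|s_j|$, so that $\rho\le r_i$ and $\rho\lesssim1$. For $j<i$, the derivative $\phi_j'$ is bounded where $D_j\ge\delta$. Hence $|w_{j+1}|\lesssim|s_j|$ and $|\dot w_{j+1}|\lesssim|\dot s_j|$. It follows that
$$
|x_j|=|s_j+w_j|^{q_j}\lesssim\rho^{q_j}\qquad(j\le i).
$$
So $\bar x_i$ and $w_i$ are bounded. Since $f_j$ is Lipschitz on bounded sets and vanishes at $0$,
$$
|h_j|\lesssim1,\qquad |f_j|\lesssim\max_{l\le j}|x_l|\lesssim\rho^{q_{j+1}}\qquad(j\le i).
$$
For $j<i$, equation (1) now gives $|\dot x_j|\lesssim\rho^{q_{j+1}}$. Therefore
$$
|\dot w_{j+1}|\lesssim|\dot s_j|\lesssim|x_j|^{1/q_j-1}|\dot x_j|+|\dot w_j|\lesssim\rho^\alpha+|\dot w_j|.
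$$
As $w_1=0$, we obtain $\dot w_i=O(r_i^\alpha)$.

By (2), $|x_{i+1}-x_{i+1}^*|\le2|s_{i+1}|^{q_{i+1}}$, where both sides vanish if $i=n$. Thus $\dot x_i=h_ix_{i+1}^*+O(r_i^{q_{i+1}})$, and (4) gives
$$
\dot V_i=\frac{[s_i]^{2-q_i}}{D_i}\Big(h_ix_{i+1}^*+O(r_i^{q_{i+1}})\Big)+O(y_ir_i^\alpha).
$$
By (8), the term containing $x_{i+1}^*$ equals $-k_iy_i^{1+\alpha}$. Also $|s_i|^{2-q_i}/D_i\le\chi_i^2y_ir_i^{1-q_i}$. This proves the first relation in (11). The second follows from (5):
$$
V_i^\gamma+|s_i|^{1+\alpha}\le\big(2^\gamma D_i^{2-\gamma}+D_i^2\big)\,y_i|s_i|^\alpha\lesssim y_ir_i^\alpha. \qquad ∎
$$

### B. Logic-based switching rule

The supervisory functions are $\mathcal S_i=V_i-\eta_i$, where
$$
\dot\eta_i=-a_i[\eta_i]^\gamma-Q_i|s_i|^{1+\alpha}+\sum_{j\le i+1,\ j\ne i}c_{ij}|s_j|^{1+\alpha} \tag{12}
$$
and $a_i,Q_i,c_{ij}>0$. For negative $\eta_i$ the power is signed, as in [1, Lemma 4]. The dominance condition on the weights is
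$$
Q_i\ge c_{i-1,i}+\sum_{j=i+1}^nc_{ji},\qquad i=1,\dots,n, \tag{13}
$$
with $c_{01}=0$.

**Algorithm 1** ([1]). Fix $\varsigma,\varepsilon>0$.

*Initialization.* At $t_0=0$, for $i=1,\dots,n$ in turn, set $\sigma_i=1$, choose $\chi_i>|s_i|$, and set $\eta_i=V_i+\varepsilon$.

*Switching logic.* From time $t_m$, freeze the gains and barriers and follow a noncontinuable solution $(x,\eta)$ of (1), (8), (12) in $\Omega\times\mathbb R^n$. Call this solution an *arc*. If no $\mathcal S_i$ ever becomes positive on it, it is the last arc. Otherwise, the next switching time is
$$
t_{m+1}=\min_i\ \inf\{t\ge t_m:\mathcal S_i(t)>0\text{ on this arc}\},
$$
and we say that the channels attaining the minimum *fire*. At $t_{m+1}$, do the following.

a) Increase $\sigma_i$ by one for each channel that fires.

b) For $i=1,\dots,n$ in turn, recompute $s_i$. If $|s_i|\ge\chi_i$, set $\chi_i:=|s_i|+\varsigma$.

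c) Recompute each $V_i$. If $V_i\ge\eta_i$, reset $\eta_i:=V_i+\varepsilon$.

Every arc starts in its domain with all $\mathcal S_i<0$. It exists by Lemma 2, and $t_{m+1}>t_m$. Joining the pieces gives a *solution* on an interval $[0,T)$. Here $T$ is the end of the last arc if there is one, and $T=\lim t_m$ otherwise. We assume neither uniqueness nor $T=\infty$. Two facts follow directly from the rule.

**(F1)** On $[0,T)$ we have $|s_i|<\chi_i$ and $0\le V_i\le\eta_i$.

**(F2)** A switching at which no channel $j<i$ fires leaves $s_j,\chi_j,V_j$ unchanged for all $j\le i$.

To see (F2), note that $s_j$ depends only on $x$ and on the gains and barriers of earlier channels. So step b) finds $s_1,\dots,s_i$ unchanged, one after another, and keeps their barriers.

### C. Main result and stability analysis

**Theorem 1.** Consider the plant (1) under the controller (7)–(8) and Algorithm 1, with $\alpha$ as in (6). For every initial state and every solution:

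1) There are finitely many switchings, $T=\infty$, and all the signals $x,u,x_i^*,s_i,V_i,\eta_i,\sigma_i,\Theta_i,\chi_i$ are bounded.

2) If (13) holds, then $x$ and $u$ are identically zero after a finite time.

**Remark 1** *(Design conditions).* Theorem 1 covers [1, Theorem 1] under the conditions that the latter needs but does not list in its statement.

- In [1], $\alpha\in(1/2,1)$ is a ratio of odd integers, so $\alpha\ne1-1/n$. For $n\le2$, condition (6) is then automatic. If $\alpha<1-1/n$, then (8) contains a negative power of an error, and the feedback is undefined at the origin.
- The strict form of (13) is imposed in [1, Remark 6] and used in the proof there. Example 1 shows that part 2) is false for arbitrary positive weights.

Fix a solution. Say that channel $i$ *settles* if, on some interval $[\tau,T)$ with $\tau<T$, it does not fire, $\eta_i$ is bounded, and $D_i$ is bounded away from zero. The theorem follows quickly from one claim.

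**Claim 1.** *Every channel settles.*

*Proof.* Suppose that all channels $j<i$ settle, which is vacuous for $i=1$. By (F2), from some time on, $\Theta_1,\dots,\Theta_{i-1}$ and $\chi_1,\dots,\chi_i$ are constant, and $D_j\ge2\delta$ for all $j<i$ and some $\delta>0$. We consider only such times.

Proposition 1 then applies with the same constants on all arcs. By continuity, it also applies on each arc slightly beyond its switching time, which is where firing is decided. Since $\bar x_i$ is bounded, there is $\kappa>0$ with $|k_i|\ge\kappa|\Theta_i|$. The sign of $k_i$ is that of $\Theta_ih_i$.

Put
$$
P_i=|s_i|^{1+\alpha}+\sum_{j\le i+1,\ j\ne i}c_{ij}|s_j|^{1+\alpha},
$$
so that $P_i\ge c\,r_i^{1+\alpha}$ for a constant $c>0$. By (11) and (12),
$$
\dot{\mathcal S}_i+a_i\big(V_i^\gamma-[\eta_i]^\gamma\big)=-k_iy_i^{1+\alpha}-P_i+R_i,\qquad |R_i|\le Cy_ir_i^\alpha, \tag{14}
$$
where $C>0$ is independent of $\Theta_i$. We use (14) twice.

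*Step 1: channel $i$ stops firing.* Otherwise $\sigma_i$ runs through all large integers. So $\Theta_i$ reaches a value that has the sign of $h_i$ and satisfies $\kappa|\Theta_i|\ge C(C/c)^\alpha$.

While $\Theta_i$ has this value, the right side of (14) is nonpositive. Indeed, if $Cy_i\le c\,r_i$, then $|R_i|\le P_i$. If $Cy_i>c\,r_i$, then $|R_i|\le C(C/c)^\alpha y_i^{1+\alpha}\le k_iy_i^{1+\alpha}$.

Hence $\dot{\mathcal S}_i<0$ whenever $\mathcal S_i>0$. Each arc starts with $\mathcal S_i<0$, so $\mathcal S_i$ cannot become positive. The channel never fires again, which is a contradiction.

*Step 2: $\eta_i$ is bounded.* Once channel $i$ has stopped firing, $\Theta_i$ is a nonzero constant. If $i<n$, then $\chi_{i+1}$ is also constant, by (F2). So $r_i$ and $P_i$ are bounded. By (12), $\dot\eta_i<0$ whenever $\eta_i$ exceeds a fixed level. It remains to bound the values to which $\eta_i$ is reset when other channels fire.

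At such a reset $V_i$ does not jump, so $\mathcal S_i=0$ on the outgoing arc. Since channel $i$ does not fire, $\mathcal S_i$ has a local maximum on that arc at this time. The left side of (14) therefore vanishes, and
$$
\kappa|\Theta_i|\,y_i^{1+\alpha}\le P_i+Cy_ir_i^\alpha\lesssim1+y_i .
$$
Thus $y_i$ is uniformly bounded at these times. By (11), so are the reset values $V_i+\varepsilon$.

Finally, $V_i\le\eta_i$ and $w_i$ are bounded. By Lemma 1, $D_i$ is bounded away from zero. So channel $i$ settles. ∎

*Proof of Theorem 1.* 1) Some channel fires at each switching. By Claim 1, there are finitely many switchings and hence a last arc, starting at a time $t_M$. By Claim 1 and (F1), this arc stays in a compact subset of $\Omega\times\mathbb R^n$. Lemma 2 gives $T=\infty$.

Each of the finitely many earlier pieces is compact as well. On each piece, all signals are continuous functions of $(x,\eta)$. Hence they are bounded.

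2) Let $\bar\eta=\sum_i\eta_i\ge0$ and $a=\min_ia_i$. Summing (12) and using (13), we get
$$
\dot{\bar\eta}\le-a\sum_i\eta_i^\gamma\le-a\bar\eta^{\gamma}\qquad(t\ge t_M).
$$
So $\bar\eta$ is nonincreasing, and $\bar\eta^{1-\gamma}$ decreases at rate at least $a(1-\gamma)$ while it is positive. Therefore $\bar\eta(t)=0$ for all
$$
t\ge t_M+\frac{\bar\eta(t_M)^{1-\gamma}}{a(1-\gamma)}.
$$
At these times every $V_i$ vanishes by (F1), and every $s_i$ vanishes by Lemma 1. Thus $x=0$ and $u=0$. ∎

**Remark 2** *(Resets caused by other channels).* Step c) can reset $\eta_i$ even after channel $i$ has stopped firing. The argument in [1] bounds $\eta_i$ from its differential equation alone. Step 2 also covers these resets. Because (14) is two-sided, it does so whether or not the final gain has the right sign.

## IV. Examples

**Example 1** *(Convergence needs a condition on the weights).* Take $n=2$, $h_1=h_2=1$, $f_1=0$ and $x(0)=(1,0)$. Initialize the controller and let $u_0$ be its initial output. Then $s_1=1$ and $s_2=-\phi_1(1)\ne0$. None of $u_0,s_2,\eta_1(0),\eta_2(0)$ depends on $f_2$ or on the weights. We may therefore choose $f_2=-u_0x_1$ and
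$$
c_{12}=\frac{Q_1+a_1\eta_1(0)^\gamma}{|s_2|^{1+\alpha}},\qquad c_{21}=Q_2|s_2|^{1+\alpha}+a_2\eta_2(0)^\gamma .
$$
The initial point is then an equilibrium of (1) and (12), with $\mathcal S_1=\mathcal S_2=-\varepsilon$. On the constant solution no channel fires, and $x$ stays at $(1,0)$. Here $c_{12}c_{21}>Q_1Q_2$, so (13) fails.

## V. Conclusions

Under the design conditions (6) and (13), the finite time stabilization theorem of [1] follows from the relation (14), applied to the channels in order. The relation first stops a channel from firing. It then keeps that channel away from its barrier, which is what the next channel needs. Condition (13) enters only in the final summation.

## Appendix: Proof of Lemma 1

By (2), the interval of integration in (3) has length at most $2|s|^q$. On it, $v=[\tau]^{1/q}-w$ runs from $0$ to $s$, and
$$
|g(v)|\le\frac{|s|^{2-q}}{D},\qquad 0\le g'(v)=\frac{|v|^{1-q}\big((2-q)\chi^2+qv^2\big)}{(\chi^2-v^2)^2}\le\frac{2\chi^2|s|^{1-q}}{D^2}.
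$$
The first bound gives the upper estimate in (5).

Clearly $\partial_zV=g(s)$. Changing $w$ by $\Delta$ moves the lower limit across an interval of length at most $2|\Delta|^q$, on which the integrand is $O(|\Delta|^{2-q})$. This contributes only $O(\Delta^2)$, even at $w=0$. Hence
$$
\partial_wV=-\int_{[w]^q}^zg'([\tau]^{1/q}-w)\,d\tau .
$$
Both partial derivatives are continuous, and the bound on $g'$ gives (4).

The increasing, absolutely continuous substitution $\tau=[v+w]^q$ yields
$$
V=q\int_0^sg(v)\,|v+w|^{q-1}\,dv .
$$
The function $g$ is odd and positive on $(0,\chi)$, and $|v+w|^{q-1}\ge(\chi+|w|)^{q-1}$. This gives the lower estimate in (5). The last two assertions of the lemma follow from that estimate and from $\int_0^\chi g(v)\,dv=\infty$. ∎

## References

[1] S. Zheng, S. Wang, X. Chen and Y. Xie, "Logic-based switching finite-time stabilization with applications in mechatronic systems," arXiv:2001.11200. Journal version, with P. Shi and Z. Jiang: *Int. J. Robust Nonlinear Control*, 33(5), 3064–3085, 2023. Numbering and comparisons here refer to the four-author arXiv text.

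[2] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, 38(3), 751–766, 2000.

[3] C. Qian and W. Lin, "A continuous feedback approach to global strong stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, 46, 2001.

[4] X. Huang, W. Lin and B. Yang, "Global finite-time stabilization of a class of uncertain nonlinear systems," *Automatica*, 41, 2005.

[5] K. P. Tee, S. S. Ge and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, 45, 2009.

[6] S. Zheng and W. Li, "Fuzzy finite time control for switched systems via adding a barrier power integrator," *IEEE Trans. Cybern.*, 49, 2019.

[7] J. Wu, W. Chen and J. Li, "Global finite-time adaptive stabilization for nonlinear systems with multiple unknown control directions," *Automatica*, 69, 2016.

[8] W. Chen, C. Wen and J. Wu, "Global exponential/finite-time stability of nonlinear adaptive switching systems with applications in controlling systems with unknown control direction," *IEEE Trans. Autom. Control*, 63, 2018.

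[9] C. Huang and C. Yu, "Tuning function design for nonlinear adaptive control systems with multiple unknown control directions," *Automatica*, 89, 259–265, 2018.

[10] B. Mao, X. Wu, Z. Fan, J. Lü and G. Chen, "Performance-guaranteed finite-time tracking of strict-feedback systems with unknown control directions: A novel switching mechanism," IEEE, 2025.

[11] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, 7, 2002.

[12] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.
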